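# Prompt Leakage of the Conditional Vendi Score: How Diverse Can a Deterministic Generator Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional-Vendi score is designed to measure the diversity that a generative model adds to its prompts. Nevertheless, a generator with no randomness can receive a large score. We call the excess of log-Conditional-Vendi over the average per-prompt log-Vendi the *prompt leakage*, and determine its worst case up to universal constants. For prompts in $\mathbb R^d$, a Gaussian prompt kernel of bandwidth $\sigma$, an $L$-Lipschitz generator and $\varepsilon=\sigma^2L^2$, the worst case has order

$$d\,\log(1+d\varepsilon)\,\log\Big(e+\tfrac1d\log_+\tfrac1\varepsilon\Big).$$

The upper bound holds for every prompt distribution and output kernel, and deterministic generators attain this order. Thus the worst-case bias is not quadratic in the bandwidth, even in dimension one. Matérn kernels remove the iterated logarithm and are order-optimal among shift-invariant kernels at small bandwidths. We also prove a dimension-free bound for benchmarks with $n$ prompts.

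## 1 Introduction

The outputs of a prompt-guided generative model vary for two reasons: the prompts differ, and the model is random. Jalali et al. (2024) introduced the Conditional-Vendi score to measure the second effect alone. It subtracts the entropy of the prompt kernel matrix from the entropy of the Hadamard product of the prompt and output kernel matrices. It needs only one output per prompt, whereas averaging the Vendi score over individual prompts needs many.

The subtraction does not remove all prompt-induced variation. Wu and Farnia (2026, Table 1) report a score of 218.88 for the OLMo language model under greedy decoding, against 297.31 under ancestral sampling. Greedy decoding is deterministic, so its Vendi score at each prompt is 1.

We therefore ask how much diversity the score can credit to a model when that diversity comes from the prompts. The answer must depend on the sensitivity $L$ of the generator and the bandwidth $\sigma$ of the prompt kernel. For linear generators with a Gaussian output kernel, the excess in log-score is at most $d\sigma^2L^2/2$, the usual form of a smoothing bias. We show that for nonlinear generators both the dependence on $d$ and the dependence on $\sigma$ are different. Our contributions are the following:

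- We determine the worst-case leakage of the Gaussian prompt kernel for all $d$, $\sigma$ and $L$, up to universal constants.
- We show that Matérn kernels have a strictly better small-bandwidth rate, which no shift-invariant kernel of comparable curvature improves.
- We bound the leakage on a finite benchmark through the Vendi score of its prompts, with explicit constants.
- We exhibit deterministic generators whose Conditional-RKE is at most $\sqrt e$ and whose Conditional-Vendi is exponential in $d$.

## 2 Related Work

**Diversity evaluation of conditional generative models.** Vendi (Friedman and Dieng, 2023) and RKE (Jalali et al., 2023) are spectral entropy scores. Astolfi et al. (2024) and Kannen et al. (2024) evaluate diversity one prompt at a time. Conditional-Vendi builds on the matrix conditional entropy of Giraldo et al. (2014), while Scendi (Ospanov et al., 2025) uses a Schur complement.

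The closest earlier results are in the appendix of Jalali et al. (2024). They compare the truncated score, and the scores of order at least two, with aggregates over prompt clusters. Those bounds are informative when the clusters are narrow and well separated relative to $\sigma$. We treat the untruncated score without a cluster assumption and prove matching lower bounds.

**Kernel information measures.** Bach (2022) applies quantum data processing to covariance operators. He obtains an $O(\sigma^2)$ approximation of the Shannon relative entropy for positive Lipschitz densities on the torus. Wu and Farnia (2026) prove that kernel conditional entropy is concave, and note that it differs from the average of per-prompt entropies. We quantify that difference.

**Origins of the proof techniques.** We use the resolvent representation of the Kubo–Mori metric (Lesniewski and Ruskai, 1999; Hansen, 2008). Splitting a commutator by band-limited approximation comes from operator Lipschitz theory (Aleksandrov and Peller, 2016), and our smoothing window comes from Jackson-type theorems (Yudin, 1976). Our multiscale generator alternates flattening and oscillation, as do constructions of Lipschitz functions that are nondifferentiable on a null set (Alberti et al., 2010).

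## 3 Preliminaries

### 3.1 Generative distributions and notation

An embedded prompt $T\in\mathbb R^d$ has law $P_T$, and the generator draws $X$ from $P_{X|T}$. All kernels are real, positive semidefinite and normalized. Their feature maps $\phi_{\mathcal X},\phi_{\mathcal T}$ take values in the unit spheres of separable Hilbert spaces. Unless stated otherwise, $k_{\mathcal T}(s,t)=\exp(-|s-t|^2/2\sigma^2)$.

Logarithms are natural and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

### 3.2 Entropy-based diversity scores

Let $H(A)=-\operatorname{Tr}A\log A$, and define

$$C_t=\mathbb E[\phi_{\mathcal X}(X)\phi_{\mathcal X}(X)^\top\mid T=t],\qquad C_{\mathcal T}=\mathbb E_{t\sim P_T}[\phi_{\mathcal T}(t)\phi_{\mathcal T}(t)^\top],$$

$$C_{\mathcal X,\mathcal T}=\mathbb E_{t\sim P_T}[C_t\otimes\phi_{\mathcal T}(t)\phi_{\mathcal T}(t)^\top].$$

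Then $\mathrm{Vendi}(T)=\exp H(C_{\mathcal T})$ and

$$\text{Conditional-Vendi}=\exp\big(H(C_{\mathcal X,\mathcal T})-H(C_{\mathcal T})\big),\qquad \text{Conditional-RKE}=\frac{\|C_{\mathcal T}\|_{\rm HS}^2}{\|C_{\mathcal X,\mathcal T}\|_{\rm HS}^2}.$$

For an empirical distribution these are the usual scores computed from $\frac1nK_X\odot K_T$ and $\frac1nK_T$. We assume that $H(C_{\mathcal T})$ and $\mathbb E_tH(C_t)$ are finite, which is automatic for finite samples.

## 4 Prompt Leakage of the Conditional-Vendi Score

The geometric mean of the per-prompt Vendi scores is $\exp\mathbb E_tH(C_t)$. We define the **prompt leakage** as

$$\mathrm{Leak}:=\log\text{Conditional-Vendi}-\mathbb E_tH(C_t).$$

It is nonnegative. Indeed, $H(C_{\mathcal X,\mathcal T})-\mathbb E_tH(C_t)$ is the Holevo information of the states $C_t\otimes\phi_{\mathcal T}(t)\phi_{\mathcal T}(t)^\top$, and discarding the first factor reduces it to $H(C_{\mathcal T})$. For a deterministic generator, the leakage is the entire log-score.

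**Lipschitz generators.** A generator is *$L$-Lipschitz* if, for all $s,t$ in the support of $P_T$, its outputs $X_s,X_t$ can be coupled so that

$$\mathbb E\|\phi_{\mathcal X}(X_s)-\phi_{\mathcal X}(X_t)\|^2\le L^2|s-t|^2 .$$

Using the same random seed for both prompts is one possible coupling. We put $\varepsilon=\sigma^2L^2$.

**Euclidean deterministic generators.** We use this name when $X=G(T)$ for an $L$-Lipschitz map $G$ into a Euclidean space, and $k_{\mathcal X}(x,x')=e^{-|x-x'|^2/2}$. These generators are $L$-Lipschitz in the sense above.

## 5 Worst-Case Leakage of Conditional Diversity Scores

Let $\Lambda_d(\varepsilon)$ be the supremum of the leakage over all prompt laws on $\mathbb R^d$, output kernels and $L$-Lipschitz generators. By rescaling, it depends on $\sigma$ and $L$ only through $\varepsilon$. All proofs are in the Appendix.

**Leakage with the Gaussian prompt kernel.**

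**Theorem 1.** *For all $d\ge1$ and $\varepsilon>0$,*

$$\Lambda_d(\varepsilon)\asymp d\,\log(1+d\varepsilon)\,\log\Big(e+\tfrac1d\log_+\tfrac1\varepsilon\Big).$$

*The lower bound holds already for finite samples from Euclidean deterministic generators.*

The theorem has three regimes.

| Range | Order of the worst-case leakage |
|---|---|
| $\varepsilon\ge1/d$ | $d\log(1+d\varepsilon)$ |
| $e^{-d}\le\varepsilon\le1/d$ | $d^2\varepsilon$ |
| $\varepsilon\le e^{-d}$ | $d^2\varepsilon\log\big(e+\frac1d\log\frac1\varepsilon\big)$ |

In particular, the score is guaranteed to be within a constant factor of the per-prompt geometric mean exactly when $\sigma L=O(1/d)$. For fixed $d$ and $L$, the worst-case bias has order $\sigma^2\log\log(1/\sigma)$ as $\sigma\to0$.

The iterated logarithm counts spatial scales. With $\sigma=1$, variation of the generator at scale $\ell$ can move spectral mass $\varepsilon\ell^2$ to eigenvalues of size $e^{-cd^2/\ell^2}$. Every scale therefore contributes about $d^2\varepsilon$ to the entropy, until these eigenvalues fall below $\varepsilon$.

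**Leakage with other prompt kernels.** The Matérn kernel of smoothness $\nu$ is $\mathbb E\exp(-|s-t|^2/2\sigma^2V)$, where $V$ is Gamma distributed with shape and rate $\nu$.

**Theorem 2.** *(a) For the Matérn prompt kernel and $d\varepsilon\le1$, every $L$-Lipschitz generator has $\mathrm{Leak}\le C_\nu d^2\varepsilon$, where $C_\nu$ depends only on $\nu$.*

*(b) For every shift-invariant prompt kernel with $1-k_{\mathcal T}(s,t)\le\beta|s-t|^2/2\sigma^2$, some finite sample from a Euclidean deterministic generator has*

$$\mathrm{Leak}\ge\frac{c}{1+\beta}\,d\log(1+d\varepsilon).$$

For $\nu>1$, the Matérn kernel satisfies the condition in (b) with $\beta=\mathbb EV^{-1}=\nu/(\nu-1)$. The two bounds then match.

**Leakage on a finite benchmark.** When $d$ is large, the following bound is more useful.

**Theorem 3.** *Suppose $P_T$ is supported on at most $n$ prompts, and put $\delta=\min\{1,\varepsilon\log\mathrm{Vendi}(T)\}$. In every dimension, an $L$-Lipschitz generator satisfies*

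$$\mathrm{Leak}\le\delta\log(en/\delta).$$

*For $n\ge16$ and $\varepsilon\ge1/n$, the worst case over all dimensions and all such benchmarks is $\asymp\min\{\log n,\ \varepsilon\log^2n\}$.*

**Comparison with Conditional-RKE.**

**Proposition 1.** *Every Euclidean deterministic generator has $\text{Conditional-RKE}\le(1+\varepsilon)^{d/2}$. If $G$ is linear, Conditional-Vendi obeys the same bound.*

At $\varepsilon=1/d$ this bound is at most $\sqrt e$. The nonlinear generators of Theorem 1 nevertheless have Conditional-Vendi at least $e^{cd}$.

## 6 Conclusion and Limitations

Conditional-Vendi is always at least the geometric mean of the per-prompt Vendi scores, and we have determined how much larger it can be. The answer gives a bandwidth rule and a worst-case reason to prefer Matérn prompt kernels.

The constants are not optimized. The extremal examples use exponentially many prompts in $d$, and some use output spaces of equally large dimension, so real benchmarks may leak much less. The bounds also require control of $L$, which may be large for language models. We report no experiments and do not treat the truncated score.

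## Appendix A: Proofs of the Results in Section 5

### A.1 Conventions and Standard Facts

Rescale so that $\sigma=1$ and $L^2=\varepsilon$. Write $k_v(s,t)=e^{-|s-t|^2/2v}$, and let $\gamma_v$ be the $N(0,vI)$ density, with $\gamma_0$ a point mass.

For a discrete prompt law $\mu$ with support $S$, put $A_k=[\sqrt{\mu_s\mu_t}\,k(s,t)]_{s,t\in S}$. This matrix has the same nonzero spectrum as the corresponding covariance operator. For unit vectors $(\psi_t)_{t\in S}$ with Gram matrix $K_\psi$, define

$$\mathcal G_k(\psi)=H(A_k\odot K_\psi)-H(A_k).$$

We use the following facts about density operators (Holevo, 2012).

- **(F1)** $\sum p_iH(A_i)\le H(\sum p_iA_i)\le\sum p_iH(A_i)+H(p)$.
- **(F2)** If $K\succeq0$ has unit diagonal, then $A\mapsto A\odot K$ is a unital channel, and so does not decrease entropy.
- **(F3)** $H(A)\le-\operatorname{Tr}A\log B$ for every density operator $B$.
- **(F4)** The Holevo information $H(\mathbb EA)-\mathbb EH(A)$ of a random state does not increase under a channel, including a measurement or a state preparation. For classical states it is the mutual information.
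- **(F5)** Quantum conditional entropy is concave.

We also use the window $\theta_B(\xi)=\prod_i\sqrt{2/B}\cos(\pi\xi_i/B)$ on $[-B/2,B/2]^d$, extended by zero. It satisfies $\|\theta_B\|_2=1$ and $\|\nabla\theta_B\|_2^2=\pi^2d/B^2$.

### A.2 Auxiliary Lemmas

**Lemma 1 (reduction).** *Let $k$ be any prompt kernel.*

*(a) Let $\hat\mu_n$ be the empirical law of $n$ i.i.d. prompts from $P_T$. With the generator fixed, $\mathrm{Leak}(P_T)\le\liminf_n\mathbb E\,\mathrm{Leak}(\hat\mu_n)$.*

*(b) If $S$ is finite and the generator is $L$-Lipschitz, there are unit vectors with $\|\psi_s-\psi_t\|^2\le2\varepsilon|s-t|^2$ and $\mathrm{Leak}\le\mathcal G_k(\psi)$.*

*Proof.* (a) The empirical operator $\hat C_{\mathcal X,\mathcal T}$ converges almost surely in trace norm. Lower semicontinuity of $H$ and Fatou's lemma give $H(C_{\mathcal X,\mathcal T})\le\liminf\mathbb EH(\hat C_{\mathcal X,\mathcal T})$. Concavity gives $\mathbb EH(\hat C_{\mathcal T})\le H(C_{\mathcal T})$. The per-prompt term is unbiased.

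(b) Take $\psi_t=C_t^{1/2}$, a unit vector in Hilbert–Schmidt space. Given a coupling of $X_s$ and $X_t$, define operators into $L^2$ by $R_tf=\langle f,\phi_{\mathcal X}(X_t)\rangle$, and likewise $R_s$. Then $|R_t|=\psi_t$ and $\|R_s-R_t\|_{\rm HS}^2\le\varepsilon|s-t|^2$. The inequality $\||R|-|R'|\|_{\rm HS}\le\sqrt2\|R-R'\|_{\rm HS}$ of Araki and Yamagami (1981) gives the Lipschitz bound.

A partial trace maps $\psi_t\psi_t^\top$ to $C_t$. Hence (F4) gives $H(C_{\mathcal X,\mathcal T})-\mathbb E_tH(C_t)\le H(A_k\odot K_\psi)$. ∎

**Lemma 2.** *(a) If $S$ is finite and $\kappa(s,t)=\mathbb Ee^{i\xi\cdot(s-t)}$ with $\mathbb E|\xi|^2\le\beta d$, then $H(A_{k_1\kappa})-H(A_{k_1})\le\frac d2\log(1+\beta)$.*

*(b) If $\mathbb E|T|^2\le d$, then $H(A_{k_1})\le d\log4$.*

*Proof.* (a) Let $z_\omega=(\sqrt{\mu_t}e^{i\omega\cdot t})_t$, and let $\omega\sim N(0,I)$ be independent of $\xi$. The state $\mathbb E_\omega z_{\omega+\xi}z_{\omega+\xi}^*$ is unitarily equivalent to $A_{k_1}$, and its mean over $\xi$ is $A_{k_1\kappa}$. The entropy difference is therefore a Holevo information. By (F4), it is at most $I(\xi;\xi+\omega)\le\frac d2\log(1+\beta)$.

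(b) Use the features $e^{-|t|^2/2}t^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb Z_{\ge0}^d$. Their squares form a product Poisson law with $\mathbb E|\alpha|=|t|^2$. Apply (F3) to $C_{\mathcal T}$ with $B=\operatorname{diag}(2^{-|\alpha|-d})$. ∎

**Lemma 3 (packing).** *Let $k$ be shift-invariant with $1-k(s,t)\le\beta|s-t|^2/2$, and let $0<r\le\sqrt d$. Some Euclidean deterministic generator on $n=\lceil(\sqrt d/r)^d\rceil$ equally likely prompts has*

$$\mathrm{Leak}\ge(1-e^{-\varepsilon r^2/2})\,d\log\frac{\sqrt d}{4r\sqrt{1+\beta}}.$$

*Proof.* By volume comparison, the ball of radius $\sqrt d$ contains $n$ points $t_i$ at mutual distance at least $r$. The spectral measure of $k$ has second moment at most $\beta d$. By (F2) and Lemma 2,

$$H(A_k)\le H(A_{k_1k})\le d\log(4\sqrt{1+\beta}).$$

The map $G(t_i)=r\sqrt{\varepsilon/2}\,e_i\in\mathbb R^n$ is $\sqrt\varepsilon$-Lipschitz. Its kernel matrix is $(1-p)\mathbf 1\mathbf 1^\top+pI$ with $p=1-e^{-\varepsilon r^2/2}$. By (F1), $\mathrm{Leak}\ge p(\log n-H(A_k))$. ∎

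### A.3 Auxiliary Matrix-based Bounds

In this subsection $S$ is finite, and the unit vectors $\psi_t$ satisfy $\|\psi_s-\psi_t\|^2\le\eta|s-t|^2$. We work in their finite-dimensional span. By Kirszbraun's theorem, $\psi$ extends to $\mathbb R^d$ with the same Lipschitz constant. The extension need not have unit norm.

All kernels here are mixtures of Gaussians, so their Gram matrices $K$ on $S$ are invertible. For a vector-valued function $f$ on $S$, put

$$\|f\|_k^2=\sum_{s,t}(K^{-1})_{st}\langle f(s),f(t)\rangle.$$

This is the least squared norm of coefficients representing $f$ in any feature expansion of $k$. It is jointly convex in $(f,K)$ and decreasing in $K$.

A *splitting* for $k$ is an identity $k(s,t)(\psi_t-\psi_s)=a(s,t)+b(s,t)$ on $S\times S$. Taking the infimum over splittings, define

$$Q(u)=\inf\Big\{\max_t\|a(\cdot,t)\|_k^2+e^{-u}\max_s\|b(s,\cdot)\|_k^2\Big\}.$$

**Lemma 4.** $\mathcal G_k(\psi)\le\int_0^\infty Q(u)\,du$.

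*Proof.* Let $A=A_k$ have eigenpairs $(\lambda_i,y_i)$, and let $\Psi_r$ be the diagonal matrix of the $r$-th coordinates of $\psi$. Then $A\odot K_\psi=\sum_r\Psi_rA\Psi_r$ and $\sum_r\Psi_r^2=I$. Thus $p_{ij}=\sum_r\langle y_i,\Psi_ry_j\rangle^2$ is symmetric and doubly stochastic. By (F3),

$$\mathcal G_k(\psi)\le\sum_{i,j}p_{ij}\lambda_i\log\frac{\lambda_i}{\lambda_j}=\frac12\sum_{i,j}p_{ij}(\lambda_i-\lambda_j)^2\int_0^1\frac{dx}{x\lambda_i+(1-x)\lambda_j}.$$

By symmetry in $i,j$, we may drop the factor $\frac12$ and integrate over $[0,\frac12]$. Substituting $x=1/(1+e^u)$ gives

$$\mathcal G_k(\psi)\le\int_0^\infty\sum_{i,j}\frac{p_{ij}(\lambda_i-\lambda_j)^2}{\lambda_i+e^u\lambda_j}\,du.$$

The numerator is the squared norm of the $(i,j)$ entry, in the eigenbasis, of the commutator $(A\Psi_r-\Psi_rA)_r$. In the standard basis, this commutator has entries $\sqrt{\mu_s\mu_t}\,k(s,t)(\psi_t-\psi_s)$.

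Given a splitting, let $a_{ij}$ and $b_{ij}$ be the eigenbasis entries of $[\sqrt{\mu_s\mu_t}\,a(s,t)]$ and $[\sqrt{\mu_s\mu_t}\,b(s,t)]$. Cauchy–Schwarz gives

$$\sum_{i,j}\frac{\|a_{ij}+b_{ij}\|^2}{\lambda_i+e^u\lambda_j}\le\sum_{i,j}\Big(\frac{\|a_{ij}\|^2}{\lambda_i}+\frac{\|b_{ij}\|^2}{e^u\lambda_j}\Big)=\sum_t\mu_t\|a(\cdot,t)\|_k^2+e^{-u}\sum_s\mu_s\|b(s,\cdot)\|_k^2.\qquad∎$$

**Lemma 5.** *The kernel $k_v$ has the following splittings.*

*(a) For each $0<w\le v$, one with*

$$\|a(\cdot,t)\|_{k_v}^2\le\tfrac12\eta dw,\qquad\|b(s,\cdot)\|_{k_w}^2\le\tfrac12\eta dv\,(v/w)^{d/2}.$$

*(b) For each $u>0$, one with*

$$\|a(\cdot,t)\|_{k_v}^2\le10\eta d^2v/u,\qquad\|b(s,\cdot)\|_{k_v}^2\le11e^u\eta d^2v/u.$$

*Proof.* (a) The functions $\gamma_{v/2}(s-\cdot)/\sqrt{\gamma_v(0)}$ are features for $k_v$, so

$$\|\gamma_{v/2}*F\|_{k_v}^2\le\gamma_v(0)\|F\|_2^2.\tag{1}$$

Put $\tau=w/2$. Since $\gamma_v=\gamma_{v-\tau}*\gamma_\tau$, a splitting is given by

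$$a(s,t)=\frac1{\gamma_v(0)}\int\gamma_{v-\tau}(s-y)\gamma_\tau(y-t)(\psi_t-\psi_y)\,dy,$$

$$b(s,t)=\frac1{\gamma_v(0)}\int\gamma_{v-\tau}(s-y)\gamma_\tau(y-t)(\psi_y-\psi_s)\,dy.$$

For $a$, write $\gamma_{v-\tau}=\gamma_{v/2}*\gamma_{v/2-\tau}$ and apply (1). Centering at $t$ and using $|y||y'|\le(|y|^2+|y'|^2)/2$,

$$\|a(\cdot,t)\|_{k_v}^2\le\frac\eta{\gamma_v(0)}\iint\gamma_{v-2\tau}(y-y')\gamma_\tau(y)\gamma_\tau(y')|y||y'|\,dy\,dy'\le\frac\eta{\gamma_v(0)}\int|y|^2\gamma_\tau\gamma_{v-\tau}\,dy=\eta d\,\frac{\tau(v-\tau)}v.$$

For $b$, apply (1) with $w$ in place of $v$:

$$\|b(s,\cdot)\|_{k_w}^2\le\frac{\eta\gamma_w(0)}{\gamma_v(0)^2}\int|y|^2\gamma_{v-\tau}^2\,dy=\frac{\gamma_w(0)\gamma_{2v-w}(0)}{\gamma_v(0)^2}\cdot\frac{\eta d(v-\tau)}2.$$

The claim follows because $\gamma_{2v-w}(0)\le\gamma_v(0)$.

(b) Let $B^2=u/(dv)$. The probability density $\rho=(2\pi)^{-d}|\hat\theta_B|^2$ has second moment $\pi^2d/B^2$, and its Fourier transform is supported in $[-B,B]^d$. Hence $g=\psi*\rho$ satisfies $\|\psi_t-g_t\|^2\le\eta\pi^2d/B^2$.

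Each $\partial_ig$ is bounded by $\sqrt\eta$ and has spectrum in $[-B,B]^d$. Bernstein's inequality, applied to each linear functional of $\partial_i g$, gives $\|\partial^\alpha g\|\le\sqrt\eta B^{|\alpha|-1}$ for $\alpha\ne0$. In particular, the Taylor series of $g$ converges to $g$ everywhere.

Take $a=k_v(s,t)(\psi_t-g_t)$ and $b=k_v(s,t)(g_t-\psi_s)$. The bound on $a$ follows from $\|k_v(\cdot,t)\|_{k_v}=1$. For fixed $s$, the functions $k_v(s,t)(t-s)^\alpha/\sqrt{v^{|\alpha|}\alpha!}$ of $t$ are features for $k_v$. Expanding $g$ at $s$ therefore gives

$$\|b(s,\cdot)\|_{k_v}^2\le\|g_s-\psi_s\|^2+\sum_{\alpha\ne0}\frac{v^{|\alpha|}\|\partial^\alpha g(s)\|^2}{\alpha!}\le\frac\eta{B^2}\big(\pi^2d+e^{dvB^2}\big)\le\frac{11e^u\eta d^2v}{u}.\qquad∎$$

**Proposition 2.** *Let $k=\mathbb Ek_V$ for a random variable $V>0$. Suppose $\mathbb EV^2\le R$ with $R\ge1$, and $\Pr(w/2\le V\le w)\ge p_0w^\nu$ for all $w\in(0,1]$, where $p_0,\nu>0$. Then*

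$$\mathcal G_k(\psi)\le R\eta d^2\Big[13+4\nu+21\log\Big(1+\tfrac1d\log\tfrac1{p_0}\Big)\Big].$$

*Proof.* Averaging splittings for $k_V$ gives a splitting for $k$, whose norms are controlled by joint convexity. Lemma 5(a) with $w=v$, and Lemma 5(b), thus give

$$Q(u)\le R\eta d,\qquad Q(u)\le21R\eta d^2/u.\tag{2}$$

For large $u$ we use a third splitting. Fix $w\in(0,1]$, and let $W$ be independent of $V$, with the law of $V$ conditioned on $[w/2,w]$. Apply Lemma 5(a) to the pair $(V,W)$ on the event $E=\{w\le V\le1/w\}$, and to $(V,V)$ otherwise. Average, and write $b=b_1+b_2$, where $b_2$ is the contribution of $E$.

Since $\mathbb E[V;V>1/w]\le Rw$, both $\|a(\cdot,t)\|_k^2$ and $\|b_1(s,\cdot)\|_k^2$ are at most $R\eta dw$. On $E$ we have $V\le1/w$ and $V/W\le2/w^2$, so

$$\|b_2(s,\cdot)\|_{\mathbb Ek_W}^2\le\tfrac12\eta d\,2^{d/2}w^{-d-1}.$$

Also $k\succeq p_0w^\nu\,\mathbb Ek_W$. With $u_0=d+\log(1/p_0)$, it follows that

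$$Q(u)\le3R\eta dw+\eta d\,e^{u_0-u}w^{-d-1-\nu}.$$

For $u\ge u_0$, choose $w=e^{-(u-u_0)/(d+2+\nu)}$. Then $Q(u)\le4R\eta dw$, and so $\int_{u_0}^\infty Q\le4R\eta d(d+2+\nu)$. Integrate the two bounds in (2) over $[0,d]$ and $[d,u_0]$ respectively, and apply Lemma 4. ∎

### A.4 Theorem Proofs

#### A.4.1 Proof of Theorem 2

(a) The Gamma law has $\mathbb EV^2=1+1/\nu$, and its density on $(0,1]$ is at least a constant multiple of $v^{\nu-1}$, with the constant depending only on $\nu$. Apply Lemma 1 and Proposition 2 with $\eta=2\varepsilon$.

(b) In Lemma 3, take $r^2=d/[64(1+\beta)(1+d\varepsilon)]$. With $x=d\varepsilon$,

$$\mathrm{Leak}\ge\frac{cd}{1+\beta}\cdot\frac x{1+x}\log\big(4(1+x)\big)\ge\frac{cd}{1+\beta}\log(1+x).$$

The last step uses $x\log4\ge\log(1+x)$. ∎

#### A.4.2 Proof of Theorem 1: upper bound

By Lemma 1, it suffices to bound $\mathcal G_{k_1}(\psi)$ for finite $S$ and $\eta=2\varepsilon$.

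Suppose first that $d\varepsilon\le1$, and put $p=\varepsilon^2/2$. Let $V$ equal 1 with probability $1-p$ and be uniform on $(0,1)$ otherwise. For $k=\mathbb Ek_V$, facts (F1) and (F2) give

$$(1-p)\,\mathcal G_{k_1}(\psi)\le\mathcal G_k(\psi)+H(p,1-p)\le\mathcal G_k(\psi)+2\varepsilon.$$

Proposition 2 applies with $R=\nu=1$ and $p_0=p/2$. It yields

$$\mathcal G_{k_1}(\psi)\le Cd^2\varepsilon\log\Big(e+\tfrac1d\log\tfrac1\varepsilon\Big).$$

If $d\varepsilon>1$, put $v=1/(d\varepsilon)$. Then $k_v=k_1\kappa$, where $\kappa$ satisfies Lemma 2(a) with $\beta=1/v-1$. Together with (F2), this gives

$$\mathcal G_{k_1}(\psi)\le\mathcal G_{k_v}(\psi)+\tfrac d2\log(d\varepsilon).$$

After rescaling, the first case with parameter $v\varepsilon=1/d$ shows that $\mathcal G_{k_v}(\psi)\le Cd$. ∎

#### A.4.3 Proof of Theorem 1: lower bound

Theorem 2(b) gives $\Lambda_d(\varepsilon)\ge cd\log(1+d\varepsilon)$. It remains to obtain the iterated logarithm when $d\varepsilon\le1$.

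**Step 1: a random digit with a spectral gap.** By the Conway–Thompson theorem (Milnor and Husemoller, 1973, Ch. II, Thm. 9.5), there is a universal $c_0>0$ such that every $\mathbb R^d$ contains a self-dual lattice with minimum squared length at least $c_0d$. Rescale it to a lattice $\Gamma$ of minimum length 1. The dual $\Gamma^*$ then has minimum length at least $c_0d$. Let $y_0$ be a shortest nonzero vector of $\Gamma^*$, and put $\chi(z)=(-1)^{y_0\cdot z}$ for $z\in\Gamma$.

For $B=2c_0\sqrt d$, the window $\theta_B$ is supported in the ball of radius $c_0d$, which injects into the torus $\mathbb R^d/2\pi\Gamma^*$. Let $Z\in\Gamma$ have probabilities proportional to $|\hat\theta_B(z)|^2$.

By Parseval's identity on the torus, $\mathbb E|Z|^2=\pi^2/4c_0^2$, and $\mathbb Ee^{i\omega\cdot Z}$ is the autocorrelation of the periodized window. The latter vanishes when $\operatorname{dist}(\omega,2\pi\Gamma^*)>2c_0d$. Since $y_0\notin2\Gamma^*$, we have $\operatorname{dist}(\pi y_0,2\pi\Gamma^*)\ge\pi c_0d$. Hence

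$$\mathbb E[\chi(Z)e^{i\omega\cdot Z}]=0\qquad\text{for }|\omega|\le c_0d.\tag{3}$$

**Step 2: the prompts.** Let $M\ge32$ be a large universal even integer, and put

$$\ell_j=\sqrt d\,M^{-j},\qquad u_j=\frac{c_0^2d^2}{32\ell_j^2}.$$

Let $N$ be the number of $j\ge1$ with $d\varepsilon\le e^{-3u_j}$. Since $3u_{N+1}>\log(1/\varepsilon)-d$,

$$N+1\ge c\log\Big(e+\tfrac1d\log\tfrac1\varepsilon\Big).$$

If $N=0$, Theorem 2(b) suffices. We therefore assume $N\ge1$ and construct leakage at least $cNd^2\varepsilon$.

Take independent copies $Z_j$ of $Z$, and set $T_j=\sum_{i\le j}\ell_iZ_i$ and $T=T_N$. Then $T_j\in\ell_j\Gamma$, and $\chi(T_j/\ell_j)=\chi(Z_j)$ because $M$ is even.

Call level $j$ *good* if $|T-T_j|\le\ell_j/16$, and *bad* otherwise. We have $\|T-T_j\|_{L^2}\le\ell_j\|Z\|_{L^2}/(M-1)$. We can therefore fix $M$ so that

$$\Pr(j\text{ is bad})\le\tfrac1{40},\qquad\mathbb E|T|^2\le d,\qquad u_1\ge300d.$$

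**Step 3: the generator.** Define the *grade* of a map on a convex set as the least integer $x\ge0$ for which it is $(1-2^{-x})$-Lipschitz there. Grade zero means that the map is constant.

We construct $F_j:\mathbb R^d\to\mathbb R^N$, starting from $F_0=0$. Each $z\in\ell_j\Gamma$ is the center of an open *outer ball* of radius $\ell_j/2$ and an *inner ball* of radius $\ell_j/8$. The outer balls are disjoint, and outside them we set $F_j=F_{j-1}$. On an outer ball where $F_{j-1}$ has grade $x$, put $r=|t-z|$ and proceed as follows.

- If $x=0$, add a bump:
$$F_j(t)=F_{j-1}(t)+\tfrac13\chi(z/\ell_j)\min\{\ell_j/2-r,\ 3\ell_j/8\}\,e_j.$$
- If $x\ge1$, flatten, with $\alpha=1/(2^x-1)$:
$$F_j=(1-\alpha)F_{j-1}+\alpha F_{j-1}\circ\Pi,\qquad\Pi(t)=z+\tfrac43(r-\ell_j/8)_+\frac{t-z}r.$$

The map $\Pi$ is $\frac43$-Lipschitz and maps the outer ball into itself. It fixes the boundary, is constant on the inner ball, and moves points by at most $\ell_j/8$. Also $\alpha(1-2^{-x})=2^{-x}$. In both cases, therefore, $F_j$ has grade at most $x+1$ on the outer ball and at most $(x-1)_+$ on the inner ball.

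Each $F_j$ is continuous. Subdividing line segments at the ball boundaries shows inductively that its global grade is at most $j$. So $F=F_N$ is 1-Lipschitz, and $|F_j-F_{j-1}|\le\ell_j/8$.

The $j$-th coordinate $f_j$ of $F$ is created at step $j$, and later steps only take convex combinations of its values. Hence $|f_j|\le\ell_j/8$ and $|F|\le\sqrt d/8$. We take the generator $G=\sqrt\varepsilon F$.

**Step 4: most levels carry a bump.** Let $x_j$ be the grade of $F_j$ on the open ball $U_j$ of radius $2\ell_{j+1}$ about $T$, so $x_0=0$. Every outer ball of level $j$ that meets $U_j$ lies in $U_{j-1}$. Hence $x_j\le x_{j-1}+1$. If $j$ is good, then $U_j$ lies in the inner ball about $T_j$, and so $x_j\le(x_{j-1}-1)_+$.

Call $j$ *active* if it is good and $x_{j-1}=0$. Each good inactive level lowers the grade by at least one, so there are no more such levels than bad ones. The expected number of inactive levels is thus at most $N/20$. Consequently, there is a set $J$ of at least $N/2$ levels, each active with probability at least $0.9$.

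Fix $j\in J$, and define

$$g(t)=\sqrt\varepsilon\,e^{-\varepsilon|F(t)|^2/2}f_j(t),\qquad h(t)=\mathbb E[\chi(Z_j)\mid T=t],\qquad m=\sqrt\varepsilon\,\ell_j/8.$$

Then $|g|\le m$ and $|h|\le1$. When $j$ is active, the $j$-th coordinate of $F_j(T)$ equals $\chi(Z_j)\ell_j/8$, and later steps change it by at most $\ell_j/(8\cdot31)$. As the exponential factor is at least $e^{-1/128}$, we have $\chi(Z_j)g(T)\ge0.9m$ on this event. Hence

$$\mathbb E[h(T)g(T)]=\mathbb E[\chi(Z_j)g(T)]\ge0.81m-0.1m\ge m/2.\tag{4}$$

**Step 5: a spectral formula for the leakage.** Work on $\ell^2(S)$, where $S$ is the countable support of $T$, and regard $g$ and $h$ as diagonal operators. Put $A=A_{k_1}$ and $A'=A\odot K_X$. Since $\int_0^1\min(x,\lambda)\,d\lambda/\lambda=x\log(e/x)$ for $x\in[0,1]$,

$$\mathrm{Leak}=\int_0^1\Delta(\lambda)\frac{d\lambda}\lambda,\qquad\Delta(\lambda)=\operatorname{Tr}(A-\lambda)_+-\operatorname{Tr}(A'-\lambda)_+.\tag{5}$$

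Let $A_+=(A-\lambda)_+$, and let $P$ be the spectral projection of $A'$ above $\lambda$. By (F2), $A'-\lambda\preceq A_+\odot K_X$.

Expanding the exponential in $K_X$ shows that $K_X(s,t)-g(s)g(t)$ is a positive semidefinite kernel. Thus $A_+\odot K_X\succeq gA_+g$, and

$$\Delta(\lambda)\ge\operatorname{Tr}\big[(I-P)(A_+\odot K_X)\big]\ge\|(I-P)gA_+^{1/2}\|_{\rm HS}^2.\tag{6}$$

In particular, $\Delta\ge0$.

**Step 6: the contribution of one level.** Let $e^{-2u_j}\le\lambda\le e^{-u_j}$. By (3) and independence of the digits, $\mathbb E[h(T)e^{i\omega\cdot T}]=0$ whenever $|\omega|^2\le32u_j$. For $\omega\sim N(0,2I)$ we have $\mathbb Ee^{|\omega|^2/8}=2^{d/2}$. Hence

$$\operatorname{Tr}(AhAh)=\mathbb E_\omega\big|\mathbb E_T[h(T)e^{i\omega\cdot T}]\big|^2\le2^{d/2}e^{-4u_j}\le e^{-3u_j}.$$

Every entry of $K_X$ is within $d\varepsilon\le e^{-3u_j}$ of 1, so $\operatorname{Tr}(A'hAh)\le2e^{-3u_j}$. Since $P\preceq A'/\lambda$,

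$$\|PhA^{1/2}\|_{\rm HS}^2\le2e^{-u_j}\le\tfrac1{100}.\tag{7}$$

Next, $\min(x,\lambda)\le x\log(e/x)/\log(e/\lambda)$ on $[0,1]$. With Lemma 2(b), this gives

$$\|A^{1/2}-A_+^{1/2}\|_{\rm HS}^2\le\operatorname{Tr}\min(A,\lambda)\le\frac{1+H(A)}{u_j}\le\tfrac1{100}.\tag{8}$$

Test the operator in (6) against $hA^{1/2}$, whose Hilbert–Schmidt norm is at most 1. By (4), (8) and (7),

$$\begin{aligned}\|(I-P)gA_+^{1/2}\|_{\rm HS}&\ge\operatorname{Tr}(Ahg)-\langle hA^{1/2},g(A^{1/2}-A_+^{1/2})\rangle-\langle PhA^{1/2},gA_+^{1/2}\rangle\\&\ge\frac m2-\frac m{10}-\frac m{10}\ge\frac m4.\end{aligned}$$

So the interval $[e^{-2u_j},e^{-u_j}]$ contributes at least $u_jm^2/16=2^{-15}c_0^2d^2\varepsilon$ to (5). These intervals are disjoint, because $u_{j+1}=M^2u_j$. Summing over $J$ gives $\mathrm{Leak}\ge cNd^2\varepsilon$. By Lemma 1(a), some finite sample attains at least half of this bound. ∎

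#### A.4.4 Proof of Theorem 3

Take $\psi$ from Lemma 1(b). The functions $\sqrt{\gamma_{1/4}(\cdot-t)}$ are features for $k_1$. Measuring their position produces $Y=T+N(0,I/4)$, so (F4) gives $I(T;Y)\le H(C_{\mathcal T})$.

By Guo et al. (2005), $I(T;Y)=\frac12\int_0^4\mathrm{mmse}(s)\,ds$, where $\mathrm{mmse}(s)$ is the minimum mean-square error at signal-to-noise ratio $s$ and is nonincreasing. Hence

$$\mathbb E|T-\mathbb E[T|Y]|^2\le H(C_{\mathcal T})/2.$$

Writing conditional variances with two conditionally independent copies of $T$, we obtain

$$\mathbb E\big[1-\|\mathbb E[\psi_T|Y]\|^2\big]\le\min\{1,\varepsilon H(C_{\mathcal T})\}=\delta.$$

Put $z_y=(\sqrt{\Pr(T=t|Y=y)})_t$, so that $A_{k_1}=\mathbb Ez_Yz_Y^\top$. The function $A\mapsto H(A\odot K_\psi)-H(A)$ is minus a conditional entropy of the image of $A$ under the isometry $e_t\mapsto e_t\otimes\psi_t$. It is convex by (F5), and so

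$$\mathrm{Leak}\le\mathbb E\,H(z_Yz_Y^\top\odot K_\psi).$$

Testing against $z_Y$ shows that the matrix on the right has top eigenvalue at least $\|\mathbb E[\psi_T|Y]\|^2$. A density matrix of size at most $n$ with top eigenvalue $1-x$ has entropy at most $x\log(en/x)$. This function is concave and increasing on $[0,1]$, so Jensen's inequality proves the first claim.

For $\varepsilon\ge1/n$, increase $\delta$ to $\min\{1,\varepsilon\log n\}\ge1/n$ to obtain the worst-case upper bound. For the lower bound, apply Lemma 3 with $\beta=1$, $d=\lfloor\log_{16}n\rfloor$ and $r=\sqrt d/16$. ∎

#### A.4.5 Proof of Proposition 1

Let $T'$ be an independent copy of $T$, and put

$$E(r)=\mathbb Ee^{-r|T-T'|^2}=\int|\mathbb Ee^{i\omega\cdot T}|^2\gamma_{2r}(\omega)\,d\omega.$$

The Lipschitz bound gives $\text{Conditional-RKE}\le E(1)/E(1+\varepsilon)$. The first claim follows because $\gamma_2\le(1+\varepsilon)^{d/2}\gamma_{2(1+\varepsilon)}$ pointwise.

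If $G$ is linear, then $k_{\mathcal X}(Gs,Gt)$ is shift-invariant with spectral law $N(0,G^\top G)$. The second claim follows from Lemma 2(a) with $\beta=\varepsilon$, and Lemma 1(a). ∎
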